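\documentclass{article}

\usepackage{fullpage,amsmath,amssymb,amsthm,cite}
\usepackage[labelfont={bf}, margin=1cm]{caption}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Conditional priors in asymptotically efficient Poisson populations\\ with single-peaked tuning to dependent attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We determine how a population of $N$ independent Poisson neurons, sharing a mean of $R$ spikes, should represent $k\ge2$ statistically dependent stimulus attributes. The only restriction on tuning is that each cell has a single peak when one attribute is varied and the others are held fixed. We fix any positive prior density with finite total correlation, and let $N\to\infty$ with $R/\log\log N\to\infty$. We prove that the largest attainable Shannon information is $k\log(2N\sqrt{R/k})$, plus the dual total correlation of the prior, plus $o(1)$. Dependence between attributes therefore increases what can be transmitted. Any sequence of populations that attains this value embeds the full conditional distributions of the prior: for each attribute, the preferred values of the cells follow its distribution given the other attributes. The local volume of uncertainty is inversely proportional to the product of these conditional densities, in place of the joint density predicted by the usual matching rule. If preferred values cannot shift with the other attributes, as when tuning curves are multiplied, the gain becomes a loss equal to the total correlation. Warped populations of Gaussian tuning functions obey a bound that does not depend on the prior at all. The optimal receptive fields that we construct have many subfields. For bivariate Gaussian priors, we show that connected fields come within an absolute constant of the optimum.
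\end{abstract}

\section{Introduction}

The efficient coding hypothesis explains the organization of a sensory system by the statistics of its input and the cost of representing that input \cite{Attneave,Barlow}. For populations of tuned neurons, a widely used form of the hypothesis is due to Ganguli and Simoncelli \cite{GS12,GS14}. They considered $N$ Poisson neurons that share $R$ spikes and encode one scalar. By warping a homogeneous population and approximating its Fisher information, they found that information is greatest when cell density is proportional to the prior and gain is constant. Discrimination thresholds are then inversely proportional to the prior. They identified the restriction to one attribute as the main simplification in this theory and in the surrounding literature. For independent attributes they suggested products of tuning curves, and they left the dependent case open.

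Work on several attributes has mostly fixed the form of the population in advance. Homogeneous populations have been used to study tuning width \cite{ZS,HM}, and to show the advantage of cells that are narrowly tuned in only one dimension \cite{EW,Fink}. Wang, Stocker and Lee optimized linear filters followed by sigmoids \cite{WSL}. Closest to our question, Yerxa, Kee, DeWeese and Cooper extended the warping construction to multidimensional lattices \cite{Yerxa}. In the Fisher approximation, they obtained a cell density proportional to the joint prior. This agrees with the standard matching rule, under which the square root of the determinant of the Fisher matrix is proportional to the prior \cite{CB,BN}. These analyses do not show whether some other population could do better. Nor does a Fisher calculation suffice to decide the matter, since it can be misleading once tuning shapes are free to vary \cite{Bethge,WS}.

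Here we maximize Shannon information itself, over all tuning functions that are single-peaked along each attribute. This is the property observed when a tuning curve is measured by varying one attribute at a time. It permits several peaks along oblique directions. For a fixed positive prior on $k\ge2$ attributes with finite total correlation, and for $N\to\infty$ with $R/\log\log N\to\infty$, we prove that
\begin{align*}
\sup I(s;r)=k\log\left(2N\sqrt{R/k}\right)+\DTC+o(1),
\end{align*}
where $\DTC$ is the dual total correlation of the prior (Theorem~\ref{thm:main}). For two attributes, $\DTC$ is their mutual information. We then show that populations attaining this value must satisfy the scalar density law along all attributes simultaneously, with the prior replaced by the conditional prior given the other attributes (Theorem~\ref{thm:laws}). Matching precision to conditional statistics has been proposed as an account of context effects on a single attribute \cite{Tilt}. In our setting no attribute is designated as context, and the conditional laws follow from maximizing information about the whole stimulus. Finally, we quantify what is lost by fixing preferred values or by warping Gaussian tuning functions, and give an example in which connected receptive fields benefit from dependence (Theorems~\ref{thm:fixed}--\ref{thm:connected}).

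\section{Response model and resource budgets}

The stimulus is $s=(s_1,\dots,s_k)$, with $k\ge2$ fixed. We write $s_{-i}$ for the attributes other than $s_i$, and call this the \emph{context} of $s_i$. The prior has a density $p$ that is positive on a product of intervals. The problem is unchanged by increasing reparameterizations of the individual attributes. We therefore measure each attribute by its quantile, so that $s\in(0,1)^k$ and the marginals are uniform.

Given $s$, the spike counts $r=(r_1,\dots,r_N)$ are independent Poisson variables. Their means are nonnegative Borel functions $h_n(s)$ that satisfy the budget
\begin{align}
\E\sum_{n=1}^N h_n(s)\le R. \label{eq:budget}
\end{align}
We call $h_n$ \emph{single-peaked} if, for each $i$, there is a Borel function $m_{n,i}(s_{-i})\in[0,1]$ such that $h_n$ is nondecreasing in $s_i$ below $m_{n,i}(s_{-i})$ and nonincreasing above it. We refer to $m_{n,i}(s_{-i})$ as the cell's \emph{preferred value} of attribute $i$ in that context. Where it is not unique, any Borel choice may be made. Products of unimodal curves are single-peaked, as are Gaussians with any covariance and all functions with convex superlevel sets. We assume no smoothness, common shape or tiling.

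The arrangement of the cells is summarized by the distribution of their preferred values, which we will compare with the conditional prior:
\begin{align*}
\hat F_i(t\mid s_{-i})=\frac1N\#\{n: m_{n,i}(s_{-i})\le t\},\qquad F_i(t\mid s_{-i})=P(s_i\le t\mid s_{-i}).
\end{align*}

\section{Objective function}

We seek
\begin{align*}
C_p(N,R)=\sup I(s;r),
\end{align*}
where the supremum is over all populations of $N$ single-peaked cells that satisfy Eq.~(\ref{eq:budget}). Logarithms are natural. We write $H$ for discrete or differential entropy, as appropriate.

Two measures of dependence will appear, the total correlation \cite{Watanabe} and the dual total correlation \cite{Han}:
\begin{align*}
\TC=\sum_i H(s_i)-H(s),\qquad \DTC=H(s)-\sum_i H(s_i\mid s_{-i}).
\end{align*}
Both are nonnegative and vanish exactly when the attributes are independent. Both equal $I(s_1;s_2)$ when $k=2$, and in general
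\begin{align}
\TC+\DTC=\sum_i I(s_i;s_{-i}). \label{eq:tcdtc}
\end{align}
We assume that $\TC=-H(s)$ is finite. Every marginal entropy then lies in $[H(s),0]$, so $\DTC$ is finite too. Unless stated otherwise, limits are taken with $p$ fixed and
\begin{align}
N\to\infty,\qquad R/\log\log N\to\infty. \label{eq:regime}
\end{align}
We abbreviate
\begin{align*}
I_0=k\log\left(2N\sqrt{R/k}\right).
\end{align*}

\section{How should cells and spikes be allocated?}

Single-peakedness constrains the population along lines parallel to the axes, so it is natural to bound the information one attribute at a time. Done directly, this credits each attribute with all $R$ spikes and gives the wrong answer. We therefore first charge for the spikes once, by comparing the Poisson population with a surrogate whose mean responses are bounded. Second, we bound the surrogate along each attribute in terms of its distribution of preferred values. Third, we construct a population that meets all $k$ bounds together.

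\subsection{Exchanging spikes for bounded responses}

Fix a price per spike $\lambda\in(0,1/4]$. Let $a_j=(1+\lambda^{1/4})^j$, and let $L$ be the least integer with $a_L\ge\lambda^{-2}$, so that $L=O(\lambda^{-1/4}\log(1/\lambda))$. Define a continuous function $\varphi$ on $[0,\infty)$ as follows. It is zero on $[0,1]$, has slope $e^{-\lambda a_j}/\sqrt{a_j}$ on $[a_j,a_{j+1}]$ for $0\le j<L$, and is constant beyond $a_L$.

For each cell, independently of $s$ and of the other cells, draw a standard normal variable $Z_n$ and an independent unit-rate Poisson process $\Xi_n$ on $(0,1)$. Let $q_n(x)$ be the number of points of $\Xi_n\cup\{a_0,\dots,a_L\}$ that are at most $x$. The surrogate response is
\begin{align*}
\tilde r_n=\bigl(\Xi_n,\ q_n(h_n(s)),\ \varphi(h_n(s))+Z_n\bigr).
\end{align*}

\begin{lemma}\label{lem:surrogate}
For any stimulus distribution and any tuning functions with finite means,
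\begin{align*}
I(s;r)\le I(s;\tilde r)+\lambda\,\E\sum_n h_n(s).
\end{align*}
Moreover, $0\le\varphi(x)\le\min(A,3\sqrt{x})$, where $A=(1+\lambda^{1/4})\sqrt{\pi/\lambda}$.
\end{lemma}

The proof is in Appendix~\ref{app:surrogate}. The comparison has no error term, so it remains useful however many cells are weakly active.

\subsection{An upper bound in terms of cell density}

We use two published facts about standard Gaussian noise $Z$. The entropic Kneser--Poulsen theorem states that $H(T(X)+Z)\le H(X+Z)$ for every random vector $X$ independent of $Z$ and every $1$-Lipschitz map $T$ of its ambient space to itself \cite[Theorem 1.7]{AL}. McKellips' bound states that $I(X;X+Z)\le\log(1+V/\sqrt{2\pi e})$ when $X$ is a scalar confined to an interval of length $V$ \cite{McK}, \cite[Eq.~(12)]{TKB}.

\begin{lemma}\label{lem:curve}
Let $t$ be a random variable in an interval. Let $q$ be constant on each of $M$ subintervals that partition it, and let $y_1,\dots,y_N$ be real functions whose total variations sum to at most $V$. Then
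\begin{align*}
I\bigl(t;\,q(t),\,y(t)+Z\bigr)\le\log\left(M+V/\sqrt{2\pi e}\right).
\end{align*}
\end{lemma}

\begin{proof}
Let subinterval $j$ have probability $w_j$ and summed variation $V_j$. On it, let $\ell(t)\in[0,V_j]$ be the summed variation accumulated up to $t$. Then $\|y(t)-y(t')\|_2\le|\ell(t)-\ell(t')|$. Thus $y$ is a $1$-Lipschitz function of $(\ell,0,\dots,0)$, and this function extends to $\mathbb R^N$ with the same Lipschitz constant. The two facts above bound the information within the subinterval by $\log(1+V_j/\sqrt{2\pi e})$. Revealing $j$ and applying Jensen's inequality, we bound the total by
\begin{align*}
\sum_j w_j\log\frac{1+V_j/\sqrt{2\pi e}}{w_j}\le\log\left(M+V/\sqrt{2\pi e}\right). &\qedhere
\end{align*}
\end{proof}

To measure how well the preferred values match the prior, fix an integer $b\ge1$ and set
\begin{align*}
J_i=\min\left(\lfloor b\hat F_i(s_i\mid s_{-i})\rfloor,\ b-1\right),\qquad \Pi_i=\log b-H(J_i\mid s_{-i})\ge0.
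\end{align*}
Thus $J_i$ is the rank of the stimulus among the preferred values, coarsened to $b$ classes. The penalty $\Pi_i$ vanishes when these classes are equally likely in every context.

\begin{proposition}\label{prop:upper}
Let $s$ have any density on $(0,1)^k$ with finite entropy, not necessarily positive or with uniform marginals. Every single-peaked population that satisfies Eq.~(\ref{eq:budget}) obeys
\begin{align}
I(s;r)&\le I_0+\DTC-\sum_i\Pi_i+o(1), \label{eq:upper}\\
I(s_i;r\mid s_{-i})&\le\log\left(2N\sqrt R\right)-\Pi_i+o(1). \label{eq:upperone}
\end{align}
The errors depend only on $N,R,b,k$. For fixed $b$ and $k$, they vanish as $N,R\to\infty$ at any relative rate.
\end{proposition}

\begin{proof}
Let $\kappa\in\{1,k\}$, $\lambda=\kappa/(2R)$ and $S=2N\sqrt{R/(e\kappa)}$. Then $L=o(\sqrt R)$ and $2NA/\sqrt{2\pi e}=(1+o(1))S$. We first show that
\begin{align}
I(s_i;\tilde r\mid s_{-i})\le\log S-\Pi_i+o(1). \label{eq:line}
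\end{align}
Condition on the context and on the sets $\Xi_n$. Finite sets of values of $s_i$ have probability zero and can be ignored. Along the line, each $\varphi(h_n)$ rises once and falls once, so its total variation is at most $2A$. Likewise, each $q_n(h_n)$ changes value at most $2(L+1+|\Xi_n|)$ times. The vector of these counts is therefore constant on each of at most $M$ intervals, where $M$ depends only on the $\Xi_n$ and $\E M\le1+2N(L+2)=o(S)$.

Each set $\{J_i=j\}$ is an interval whose interior contains at most $N/b$ preferred values. Put $\theta=N^{-1/2}$. Let $W=1$ if $s_i$ falls in the first or last fraction $\theta$ of its interval, measured by conditional probability, and let $W=0$ otherwise. Then $W$ is independent of $(s_{-i},J_i)$, and $P(W=1)=2\theta$.

Write $\bar h_n=\E[h_n(s)\mid s_{-i},J_i]$. A cell whose preferred value is not interior to the interval is monotone on it. Its rate is consequently at most $\bar h_n/\theta$ on the middle part, where $W=0$. By the bound $\varphi(x)\le3\sqrt x$ and the Cauchy--Schwarz inequality, the variations on that part sum to at most
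\begin{align*}
V_0=\frac{2AN}{b}+3\left(\frac N\theta\sum_n\bar h_n\right)^{1/2},\qquad\text{with}\quad \E V_0\le\frac{2AN}{b}+3N^{3/4}\sqrt R.
\end{align*}
When $W=1$ we use the bound $2AN$ for the whole line. Revealing $J_i$ and $W$, and then applying Lemma~\ref{lem:curve} and Jensen's inequality, gives
\begin{align*}
I(s_i;\tilde r\mid s_{-i})\le H(J_i\mid s_{-i})+H(W)+(1-2\theta)\log\bigl(S/b+o(S)\bigr)+2\theta\log\bigl(S+o(S)\bigr).
\end{align*}
This is Eq.~(\ref{eq:line}). For $\kappa=1$, applying Lemma~\ref{lem:surrogate} in each context adds at most $\lambda R=1/2$ on average, which proves Eq.~(\ref{eq:upperone}).

For $\kappa=k$, the chain rule gives $H(s\mid\tilde r)\ge\sum_iH(s_i\mid s_{-i},\tilde r)$. Combining this with Lemma~\ref{lem:surrogate}, we obtain
\begin{align*}
I(s;r)\le\frac k2+\DTC+\sum_iI(s_i;\tilde r\mid s_{-i}).
\end{align*}
Since $k/2+k\log S=I_0$, Eq.~(\ref{eq:upper}) follows.
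\end{proof}

\subsection{A population that attains the bound}\label{sec:construct}

To attain Eq.~(\ref{eq:upper}), nearly every cell must contribute a peak to nearly every line, in all $k$ directions, and no cell may have two peaks on one line. We arrange this by cutting a warped scalar population for each attribute into tiles, and distributing the tiles among the cells. Fix $\varepsilon\in(0,1)$, $\tau>0$, and a power of two $\beta$.

\textbf{Reference cells.} A small part of the population will signal which tile, and which flank of it, contains the stimulus. A \emph{tent array} for a variable $t\in[0,1]$ consists of cells $j=0,\dots,M$ with tuning curves $\mu(1-|Mt-j|)_+$. Its total count $K$ is Poisson with mean $\mu$, independently of $t$. Given $t$ and $K\ge1$, the population vector $\hat t=\sum_j jr_j/(MK)$ averages $K$ independent terms with mean $t$ and variance at most $1/(4M^2)$. Using $1/K\le2/(K+1)$, we find
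\begin{align}
\E\left[(\hat t-t)^2\mid t,\ K\ge1\right]\le\frac1{2\mu M^2}. \label{eq:tent}
\end{align}
We give each attribute a tent array with $M+1=\lfloor\varepsilon N/k\rfloor$ and $\mu=\varepsilon R/k$. The remaining $N'\ge(1-\varepsilon)N$ cells are called \emph{principal}, and are labeled by the residues modulo $N'$.

\textbf{Density and gain.} Partition the cube into $\beta^k$ equal boxes. An \emph{$i$-row} is a union of $\beta$ boxes that differ only in coordinate $i$. Define
\begin{align*}
d_i(s)=\beta\,\frac{P(\text{box containing }s)}{P(i\text{-row containing }s)},\qquad D_i(s)=\int_0^{s_i}d_i(t,s_{-i})\ud t.
\end{align*}
The function $d_i$ takes finitely many positive values. Within an $i$-row, $D_i$ depends on $s_i$ alone and increases from $0$ to $1$.

Cut each $i$-row crosswise into $N'$ \emph{slabs} $\{\lfloor N'D_i\rfloor=j\}$. With $c=\lfloor N^{1/(2k)}\rfloor$, also cut it lengthwise into $c^{k-1}$ \emph{strands}, whose cross-sections are cubes of side $1/(\beta c)$. A \emph{tile} is the intersection of a slab and a strand of the same row. All intervals are taken half-open, so every stimulus lies in exactly $k$ tiles, one for each $i$. On a tile of an $i$-row we place the bump
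\begin{align}
g\,\psi(u_i(s))^2,\qquad u_i(s)=1-\bigl|2\{N'D_i(s)\}-1\bigr|,\qquad g=(1-\varepsilon)R/k. \label{eq:bump}
\end{align}
Here braces denote the fractional part, and $\psi$ is the quantile function of $|Z|$ conditioned on $|Z|\le\tau$. This profile reproduces, up to truncation, the rate distribution known to be asymptotically optimal for one Poisson cell under a mean constraint \cite{LM,WWSL}.

\textbf{Assigning tiles to cells.} Number the strands of each row $o=0,\dots,c^{k-1}-1$, and choose a shift $U$ for each row. The tile in slab $j$ and strand $o$ receives the label $j+o+U$ modulo $N'$. We delete a tile $P$ if some tile $P'$ with the same label lies in a different row, say an $i$-row, and the projections of $P$ and $P'$ on axis $i$ intersect. All deletions are made simultaneously. The tuning function of principal cell $n$ is the sum of the bumps on the retained tiles labeled $n$.

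\begin{lemma}\label{lem:tiles}
For large $N$, no axis-parallel line meets two retained tiles with the same label. Hence all cells are single-peaked. The shifts can be chosen so that the probability that $s$ lies in a deleted tile tends to zero.
\end{lemma}

\begin{proof}
It suffices to show that two such tiles have disjoint projections on two different axes. If they belong to the same row, they lie in different slabs and different strands, because $c^{k-1}\le N'$. Otherwise, suppose they belong to an $i$-row and to a different $l$-row. Since both were retained, their projections on axis $i$ are disjoint, as are those on axis $l$. This suffices if $i\ne l$. If $i=l$, the two rows already have disjoint projections on another axis. Along an axis-parallel line, a principal cell is therefore silent, or has a single bump, or is constant on one interval and zero elsewhere.

Now choose the shifts independently and uniformly. For large $N$, every projection of a tile $P$ on an axis has length at most $1/c$. Its projection on axis $i$ thus meets those of at most $N'\max d_i/c+2$ consecutive slabs of a given other $i$-row. The tiles in those slabs carry at most $N'\max d_i/c+2+c^{k-1}$ labels. That set of labels is shifted uniformly, independently of the label of $P$, so it contains that label with probability $o(1)$. There are only $k\beta^{k-1}$ rows. Each tile is therefore deleted with probability $o(1)$, uniformly over tiles. Averaging over $s$ shows that a suitable choice of shifts exists.
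\end{proof}

\begin{proposition}\label{prop:lower}
With these shifts, the population satisfies Eq.~(\ref{eq:budget}) for large $N$. In the limit (\ref{eq:regime}),
\begin{align*}
\liminf\,[I(s;r)-I_0]\ge H(s)+\sum_i\E\log d_i(s)+\frac{3k}2\log(1-\varepsilon)+k\left(\int_0^1\log\psi'(u)\ud u-\frac12\log\frac{\pi e}2\right).
\end{align*}
\end{proposition}

The calculation is given in Appendix~\ref{app:lower}.

\subsection{The optimum and its consequences}

\begin{theorem}\label{thm:main}
For every positive prior with finite total correlation, the largest information attainable by single-peaked populations satisfies, in the limit (\ref{eq:regime}),
\begin{align*}
C_p(N,R)=k\log\left(2N\sqrt{R/k}\right)+\DTC+o(1).
\end{align*}
\end{theorem}

\begin{proof}
The upper bound is Eq.~(\ref{eq:upper}). For the lower bound we let $\varepsilon\to0$ and $\tau,\beta\to\infty$ in Proposition~\ref{prop:lower}. The integral of $\log\psi'$ is the entropy of the truncated half-normal distribution, which tends to $\frac12\log(\pi e/2)$. Also,
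\begin{align*}
\E\log d_i=\E\log\bigl(\beta^kP(\text{box})\bigr)-\E\log\bigl(\beta^{k-1}P(i\text{-row})\bigr).
\end{align*}
The two expectations are relative entropies with respect to the uniform distribution, restricted to dyadic partitions. They converge to $-H(s)$ and $-H(s_{-i})$. Hence $\E\log d_i\to-H(s_i\mid s_{-i})$, and the lower bound tends to $\DTC$.
\end{proof}

The gain from dependence has a simple source. The number of peaks is limited separately on each line. When the context confines an attribute to a narrow range, all $N$ peaks on that line can be placed within the range, and the same cells can serve a different range in another context.

We call a sequence of single-peaked populations \emph{efficient} if it satisfies Eq.~(\ref{eq:budget}) and $I(s;r)=C_p(N,R)-o(1)$. The next theorem applies to every such sequence, whatever its tuning shapes. For a box $B$ (any product of intervals with positive volume), the subscript $B$ denotes conditioning on $s\in B$. Define
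\begin{align*}
\delta_i(s)=\frac1{2N\sqrt{R/k}\ \,p(s_i\mid s_{-i})}.
\end{align*}

\begin{theorem}\label{thm:laws}
Under the assumptions of Theorem~\ref{thm:main}, every efficient sequence has the following properties, for each attribute $i$ and each fixed box $B$.
\begin{enumerate}
\item[(a)] Cell density follows the conditional prior: \ $\E\sup_t|\hat F_i(t\mid s_{-i})-F_i(t\mid s_{-i})|\to0$.
\item[(b)] The locally averaged gain is constant: \ $R^{-1}\E_B\sum_nh_n(s)\to1$.
\item[(c)] The volume of uncertainty is $\prod_i\delta_i$, in the sense that \ $H_B(s\mid r)=\E_B\log\prod_i\delta_i(s)+o(1)$.
\item[(d)] The uncertainty about $s_i$ in a known context is $\delta_i$, up to a factor depending only on $k$:
\begin{align*}
-\tfrac12\log k-o(1)\le H_B(s_i\mid s_{-i},r)-\E_B\log\delta_i(s)\le\tfrac{k-1}2\log k+o(1).
\end{align*}
\end{enumerate}
Furthermore, no sequence is efficient for two different priors that satisfy these assumptions on the same stimulus space.
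\end{theorem}

The proof is in Appendix~\ref{app:laws}, and Table~\ref{tab:solution} compares the result with the scalar solution. By (c), the quantity that controls resolution is $\prod_ip(s_i\mid s_{-i})$, which is Besag's pseudo-likelihood \cite{Besag}. For two attributes, the area of uncertainty is proportional to $p(s_1)p(s_2)/p(s_1,s_2)^2$. The matching rule predicts $1/p(s_1,s_2)$, and the two agree only when the attributes are independent. As an example, take a standard bivariate Gaussian prior with correlation $\rho$, in its original units. The preferred values of $s_1$, measured in context $s_2$, must approach a normal distribution with mean $\rho s_2$ and variance $1-\rho^2$.

\begin{table}[t]
\begin{center}
\begin{tabular}{l|l|l}
 & \bf One attribute \cite{GS12} & \bf $k$ attributes \\ \hline
\bf Cell density & $Np(s)$ & $Np(s_i\mid s_{-i})$ along attribute $i$ \\
\bf Gain & $R$ & $R$ \\
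\bf Uncertainty & $\propto p(s)^{-1}$ & volume $\propto\prod_ip(s_i\mid s_{-i})^{-1}$ \\
\bf Information & $\log(N\sqrt R)+\text{const}$ & $k\log(2N\sqrt{R/k})+\DTC+o(1)$ \\ \hline
\end{tabular}
\end{center}
\caption{Infomax solutions. The scalar column refers to warped homogeneous populations in the Fisher approximation. The last column refers to all single-peaked populations, in the sense of Theorems~\ref{thm:main} and~\ref{thm:laws}.}
\label{tab:solution}
\end{table}

\section{Extensions}

\subsection{Preferred values that do not shift with context}

A population has \emph{fixed preferences} if each $m_{n,i}$ can be taken to be a constant. This holds for products $h_n(s)=\prod_if_{n,i}(s_i)$ of unimodal curves, for sums of such curves, and for cells tuned to one attribute only. For these populations the effect of dependence changes sign.

\begin{theorem}\label{thm:fixed}
Under the assumptions of Theorem~\ref{thm:main}, the largest information attainable by single-peaked populations with fixed preferences is $I_0-\TC+o(1)$. The cost of fixing the preferences is therefore $\sum_iI(s_i;s_{-i})+o(1)$.
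\end{theorem}

\begin{proof}
With fixed preferences, $J_i$ is a nondecreasing function of $s_i$ alone. Let $Y=\lfloor2^\ell s_i\rfloor$. The pair $(J_i,Y)$ takes at most $b+2^\ell$ values, so
\begin{align*}
H(J_i\mid s_{-i})\le H(Y\mid s_{-i})+H(J_i\mid Y)\le\log(b+2^\ell)-I(Y;s_{-i}).
\end{align*}
Thus $\Pi_i\ge I(Y;s_{-i})-\log(1+2^\ell/b)$. Insert this in Eq.~(\ref{eq:upper}), take the limit in $N$ and $R$, then let $b\to\infty$, and finally let $\ell\to\infty$. By Eq.~(\ref{eq:tcdtc}), $\limsup\,[I(s;r)-I_0]\le-\TC$.

For the lower bound, use the construction of Section~\ref{sec:construct} with $\beta=c=1$, and delete nothing. Each principal cell is then a sum $\sum_if_{n,i}(s_i)$ of unimodal curves, and so has fixed preferences. Call a stimulus bad if two of its $k$ tiles have the same label. For random shifts this has probability at most $k^2/N'$, so the same bound holds for some choice of shifts. Appendix~\ref{app:lower} covers this construction too, and gives Proposition~\ref{prop:lower} with $d_i=1$. Since $H(s)=-\TC$, letting $\varepsilon\to0$ and $\tau\to\infty$ completes the proof.
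\end{proof}

\subsection{Warped populations with elliptical tuning}

Another way to handle dependence is to warp the stimulus, for example into independent coordinates, and encode the result with conventional tuning functions. Consider
\begin{align}
h_n(s)=f_n\bigl(Q_n(T(s))\bigr), \label{eq:elliptic}
\end{align}
where $T$ is any Borel map into $\mathbb R^k$ shared by the cells, each $Q_n$ is a polynomial of degree at most two, and each $f_n$ is monotone. This includes every warp of a population of Gaussians with arbitrary centers, covariances and gains. The warp may depend on $N$ and $R$, and the cells need not be single-peaked in $s$.

\begin{theorem}\label{thm:warp}
If $N$ and $R$ exceed a constant depending only on $k$, then for every prior, every population satisfying Eqs.~(\ref{eq:budget}) and~(\ref{eq:elliptic}) has $I(s;r)\le I_0+k\log(36/k)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:surrogate} with $\lambda=k/(2R)$. We generate the Gaussian noise by randomized quantization, as in \cite{HL}. Let $\omega_n$ be twice the length of a standard normal vector in $\mathbb R^3$, and let $U_n$ be uniform on $[0,1]$, all independently. Round $\varphi(h_n(s))$ to the nearest point of $\omega_n(\mathbb Z+U_n)$. Given $s$ and $\omega_n$, the error is uniform on $[-\omega_n/2,\omega_n/2]$. Given $s$ alone it is standard normal, because a coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform.

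The mean number of rounding boundaries in $[0,A]$ is $A\,\E\omega_n^{-1}=A/\sqrt{2\pi}$. Given all the $\omega_n,U_n,\Xi_n$, the surrogate response is therefore determined by $M$ threshold comparisons, where
\begin{align*}
\E M\le N\left(L+2+A/\sqrt{2\pi}\right)=(1+o(1))N\sqrt{R/k}.
\end{align*}
Since $f_n$ and $\varphi$ are monotone, each comparison is determined by the sign of $Q_n(T(s))$ minus a constant. A family of $m\ge k$ polynomials of degree at most $D$ in $k$ variables realizes at most $(8eDm/k)^k$ sign patterns in $\{-,0,+\}^m$ \cite{Warren,GJ}. By Jensen's inequality,
\begin{align*}
I(s;r)\le\frac k2+k\log\frac{16e(\E M+k)}k=I_0+k\log\frac{8e^{3/2}}k+o(1).
\end{align*}
The error does not depend on the prior or the population, and $8e^{3/2}<36$.
\end{proof}

We have not optimized the constant. The bound shows that the gap between these populations and the optimum grows without limit as $\DTC$ increases.

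\subsection{Connected receptive fields}

The cells of Section~\ref{sec:construct} have many subfields. The following example shows that an unbounded benefit from dependence does not require them.

\begin{theorem}\label{thm:connected}
There is an absolute constant $C$ with the following property. For every nondegenerate bivariate Gaussian prior, there are populations of continuous single-peaked tuning functions with connected superlevel sets that satisfy Eq.~(\ref{eq:budget}) and, in the limit (\ref{eq:regime}),
\begin{align*}
I(s;r)\ge I_0+I(s_1;s_2)-C-o(1).
\end{align*}
\end{theorem}

\begin{proof}
Work in units in which $s_1,s_2$ are standard normal. After a reflection, their correlation is $\rho\in[0,1)$. Put
\begin{align*}
u=\frac{s_1+s_2}{\sqrt{2(1-\rho)}},\qquad v=\frac{s_1-s_2}{\sqrt{2(1-\rho)}},\qquad t_0=\sigma(u),\qquad t_\pm=\sigma\left(v\pm\tfrac12\sin u\right),
\end{align*}
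where $\sigma$ is the logistic function. The variables $u$ and $v$ are independent, with variances $(1+\rho)/(1-\rho)$ and $1$. It follows that $H(u,v)\ge-\frac12\log(1-\rho^2)=I(s_1;s_2)$.

Encode each of $t_0,t_+,t_-$ by a tent array with $\lfloor N/3\rfloor$ cells and rate $R/3$, leaving any remaining cells silent. Each of the three variables is strictly monotone in $s_1$ and in $s_2$, so the cells are single-peaked. Their superlevel sets are straight or undulating bands, and are connected.

Let $Y=\lfloor u/\pi+1/2\rfloor$. This fixed variable has finite entropy, and by Eq.~(\ref{eq:tent}) it can be decoded with vanishing error probability. Truncating $Y$ and applying Fano's inequality gives $H(Y\mid r)\to0$. Given $Y$, the map $(u,v)\mapsto(t_+,t_-)$ is injective. The change of variables formula gives
\begin{align*}
H(Y)+H(t_+,t_-\mid Y)=H(u,v)+\E\log|\cos u|+\sum_\pm\E\log\sigma'\left(v\pm\tfrac12\sin u\right).
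\end{align*}
The expectations are bounded below by absolute constants. Indeed, $u$ has variance at least one, so the density of $u$ modulo $\pi$ is uniformly bounded, and $\log\sigma'(x)\ge-|x|-\log4$.

Eq.~(\ref{eq:tent}) and the Gaussian bound on entropy give $H(t_\pm\mid r)\le-\log(N\sqrt R)+C'+o(1)$, with $C'$ absolute. Here we have used that a variable in $[0,1]$ has entropy at most zero when its array is silent, and that $e^{-R/3}\log(N\sqrt R)\to0$. The claim now follows from
\begin{align*}
I(s;r)\ge H(Y)-H(Y\mid r)+H(t_+,t_-\mid Y)-H(t_+\mid r)-H(t_-\mid r). &\qedhere
\end{align*}
\end{proof}

\section{Discussion}

We have solved the infomax problem asymptotically for Poisson populations that are single-peaked along each of several dependent attributes. For two attributes with mutual information $I(s_1;s_2)$, dependence adds $I(s_1;s_2)$ to the optimum when preferred values can shift with context, and subtracts $I(s_1;s_2)$ when they cannot. Within this class, context-dependent tuning is thus necessary for efficiency whenever the attributes are dependent. The resulting prediction can be tested with conventional measurements. One records tuning curves for one attribute at several fixed values of the others, and compares each histogram of preferred values with the corresponding conditional distribution in the environment.

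The results have several limitations. They are asymptotic, with the prior and the number of attributes fixed, and we have not estimated how large a population must be to approach the limit. The noise is independent Poisson, and only the mean rate is constrained. The density law in Theorem~\ref{thm:laws} is exact in the limit, as is the law for the volume of uncertainty. The law for a single attribute is proved only up to a constant factor, which is $\sqrt2$ for two attributes. Both uncertainty laws concern posterior entropy averaged over a region, and not a psychophysical threshold at a point. We have not treated the discriminability objectives of \cite{GS12}.

The answer also depends on what is meant by a single peak. Our definition refers to a given set of attributes, and cells that satisfy it may have several peaks along mixtures of them. Theorem~\ref{thm:warp} shows that elliptical receptive fields cannot realize a large gain from dependence. Theorem~\ref{thm:connected} shows that connected ones can, at least for bivariate Gaussian priors. The exact optimum over receptive fields with convex superlevel sets remains open, although Proposition~\ref{prop:upper} bounds it from above.

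Finally, a motivation for the scalar theory was to explain how a decoder could have access to the prior \cite{GS12,GS14}. For several attributes, an efficient population determines the entire joint prior, and it does so through the full conditional distributions. These are the distributions used by a Gibbs sampler \cite{Geman}. By Theorem~\ref{thm:laws}(a), replacing one attribute with the preferred value of a randomly chosen cell, in the current context, approximates one step of that sampler. Whether a downstream circuit could use this representation for inference is a question for further work.

\appendix

\section{Proof of Lemma~\ref{lem:surrogate}}\label{app:surrogate}

The function $e^{-\lambda x}/\sqrt x$ is decreasing, and $a_{j+1}-a_j=(1+\lambda^{1/4})(a_j-a_{j-1})$. Hence
\begin{align*}
\varphi(\infty)\le(1+\lambda^{1/4})\int_0^\infty\frac{e^{-\lambda x}}{\sqrt x}\ud x=A.
\end{align*}
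Also $\varphi'(x)\le\sqrt{2/x}$, so $\varphi(x)\le3\sqrt x$.

Consider first one cell whose rate $X$ has an arbitrary distribution with finite mean. Let $Y$ be its Poisson count and $\tilde Y$ its surrogate response. We claim that
\begin{align}
I(X;Y)\le I(X;\tilde Y)+\lambda\,\E X. \label{eq:single}
\end{align}
Let $\Lambda$ indicate which of the intervals $[0,1)$, $[a_j,a_{j+1})$, $[a_L,\infty)$ contains $X$. It is a function of $X$ and also of $\tilde Y$. Therefore $I(X;\tilde Y)=H(\Lambda)+I(X;\tilde Y\mid\Lambda)$, while $I(X;Y)\le H(\Lambda)+I(X;Y\mid\Lambda)$. It suffices to prove Eq.~(\ref{eq:single}) when $X$ is confined to one interval.

If $X<1$, then the count $q(X)$ is itself Poisson with mean $X$, so $I(X;Y)\le I(X;\tilde Y)$.

If $X\ge a_L$, the geometric bound on entropy gives $I(X;Y)\le H(Y)\le1+\log(1+\E X)$. This is at most $\lambda\E X$, because $\E X\ge\lambda^{-2}$ and $\lambda\le1/4$.

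Suppose that $X\in[a,a')$, with $a=a_j$ and $a'=a_{j+1}$. Let $\Phi(t,\gamma)$ be the information about $X$ in two conditionally independent observations: a Poisson count with mean $tX$, and $\sqrt\gamma X+Z$. Let $\hat X$ be the conditional mean of $X$ given both. The derivative formulas for the Poisson channel \cite{GSV08} and the Gaussian channel \cite{GSV05}, each applied conditionally on the other observation, state that
\begin{align*}
\partial_t\Phi=\E\left[X\log X-\hat X\log\hat X\right],\qquad\partial_\gamma\Phi=\tfrac12\E(X-\hat X)^2.
\end{align*}
Both derivatives are continuous, since $X$ is bounded above and away from zero. The second derivative of $x\log x$ is at most $1/a$ on the interval, so Taylor's theorem gives $\partial_t\Phi\le a^{-1}\partial_\gamma\Phi$. Thus $\Phi(t,(1-t)/a)$ is nonincreasing on $[0,1]$, and $I(X;Y)\le I(X;X/\sqrt a+Z)$.

Let $w=e^{-\lambda a}$. Adding independent noise does not decrease entropy, so
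\begin{align*}
I(X;X/\sqrt a+Z)\le H(X/\sqrt a+Z/w)-H(Z)=I(X;wX/\sqrt a+Z)+\lambda a.
\end{align*}
On this interval $\varphi(X)$ equals $wX/\sqrt a$ plus a constant, and $a\le\E X$. This proves Eq.~(\ref{eq:single}).

Now replace the responses $r_n$ by $\tilde r_n$ one at a time. Let $O$ denote the current responses of all cells other than $n$. Given $s$, these are independent of the response of cell $n$. Hence $I(s;O,r_n)=I(s;O)+I(h_n(s);r_n\mid O)$, and likewise for $\tilde r_n$. By Eq.~(\ref{eq:single}), applied conditionally on $O$, the replacement lowers the information by at most $\lambda\E h_n(s)$. Summing over $n$ proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Constants in this appendix may depend on $p,k,\varepsilon,\tau,\beta$.

\textbf{Spike budget.} The variable $D_i(s)$ has a density that does not depend on $N$. By the Riemann--Lebesgue lemma, the fractional parts of $N'D_i(s)$ and $2N'D_i(s)$ converge in distribution to the uniform law. So does $u_i(s)$. The principal cells therefore spend at most $kg(\int\psi^2+o(1))$ spikes. Truncation makes $\int\psi^2<1$, so this is eventually below $(1-\varepsilon)R$. The reference cells spend $\varepsilon R$.

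\textbf{Silent arrays.} Let $\mathcal E$ be the event that each of the $k$ tent arrays fires. It is independent of the stimulus and the principal responses, and its complement has probability at most $ke^{-\varepsilon R/k}$. On the complement, the conditional entropy of $s$ is at most zero. We will bound the conditional entropy on $\mathcal E$ by a quantity of the form $-k\log(N\sqrt R)+O(1)$. By (\ref{eq:regime}), multiplying such a quantity by $P(\mathcal E)$ changes it by $o(1)$. We may therefore condition on $\mathcal E$ from now on. Eq.~(\ref{eq:tent}) supplies estimates with
\begin{align}
\E\left[(\hat s_i-s_i)^2\mid s\right]=O\left(\frac1{N^2R}\right),\qquad\text{uniformly in }s. \label{eq:coarse}
\end{align}

\textbf{Identifying tiles and flanks.} Let $G$ consist of the integers $\lfloor\beta cs_i\rfloor$ and $\lfloor2N'D_i(s)\rfloor$, for $i=1,\dots,k$. It specifies the $k$ tiles that contain $s$, and the flank of each bump. We claim that $H(G\mid r)\to0$.

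Decode the first $k$ integers first. They determine the rows, so that each $D_i$ becomes a known Lipschitz function of $s_i$. Each of the $2k$ integers then has the form $\lfloor X\rfloor$, where the fractional part of $X$ is asymptotically uniform, and where Eq.~(\ref{eq:coarse}) provides an estimate with $\E(X-\hat X)^2\to0$. It follows that $P(\lfloor X\rfloor\ne\lfloor\hat X\rfloor)\to0$, and hence that
\begin{align*}
\E\bigl|\lfloor X\rfloor-\lfloor\hat X\rfloor\bigr|\le\E|X-\hat X|+P(\lfloor X\rfloor\ne\lfloor\hat X\rfloor)\to0.
\end{align*}
An integer variable whose mean absolute value tends to zero has entropy tending to zero. The chain rule proves the claim, and so
\begin{align}
H(s\mid r)\le\sum_iH(s_i\mid G,r)+o(1). \label{eq:split}
\end{align}

\textbf{Position within a flank.} Call $G$ bad if one of its tiles has been deleted. In the construction for Theorem~\ref{thm:fixed}, call it bad if two of its tiles share a label. Otherwise call it good. In either case $P(\text{bad})\to0$. Eq.~(\ref{eq:coarse}) and the Gaussian bound on entropy give
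\begin{align}
H(s_i\mid G,r,\text{bad})\le-\log(N\sqrt R)+O(1). \label{eq:bad}
\end{align}
When $G$ is good, it identifies a cell whose rate is exactly $v^2$, where $v=\sqrt g\,\psi(u_i(s))$. Let $Y$ be the count of that cell. Given $G$, the variable $v$ is a strictly monotone function of $s_i$, with
\begin{align*}
|\mathrm dv/\mathrm ds_i|=2N'\sqrt g\,d_i(s)\,\psi'(u_i(s)).
\end{align*}
Since $(\sqrt Y-v)^2\le(Y-v^2)^2/v^2$, the quantity $\E[(\sqrt Y-v)^2\mid v]$ is at most $1$. By the central limit theorem and uniform integrability, it tends to $1/4$ as $v\to\infty$. Moreover $v\to\infty$ in probability. Changing variables from $s_i$ to $v$, and using the Gaussian bound again, we obtain
\begin{align}
H(s_i\mid G,r,\text{good})\le\tfrac12\log\frac{\pi e}2-\log(2N'\sqrt g)-\E\left[\log\bigl(d_i\,\psi'(u_i)\bigr)\mid\text{good}\right]+o(1). \label{eq:good}
\end{align}
The function $\log d_i$ is bounded, and $\log\psi'$ is continuous on $[0,1]$. The conditional expectation therefore tends to $\E\log d_i+\int\log\psi'$.

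The right sides of Eqs.~(\ref{eq:bad}) and~(\ref{eq:good}) differ by $O(1)$, so the bad case changes their weighted average by $o(1)$. Substitute in Eq.~(\ref{eq:split}), and use $2N'\sqrt g\ge(1-\varepsilon)^{3/2}\,2N\sqrt{R/k}$. Since $I(s;r)=H(s)-H(s\mid r)$, the proposition follows. \qed

\section{Proof of Theorem~\ref{thm:laws}}\label{app:laws}

\textbf{Cell density.} Fix $b$. By Theorem~\ref{thm:main} and Eq.~(\ref{eq:upper}), each $\Pi_i$ tends to zero. Let $\eta(s_{-i})$ be the total variation distance between the conditional law of $J_i$ and the uniform law on $b$ points. Since $\Pi_i$ is the mean relative entropy between these laws, Pinsker's inequality gives $\E\eta\to0$.

Suppose that $t$ lies in the interval where $J_i=j$. Then $\hat F_i(t\mid s_{-i})\in[j/b,(j+1)/b]$, while
\begin{align*}
j/b-\eta\le P(J_i<j\mid s_{-i})\le F_i(t\mid s_{-i})\le P(J_i\le j\mid s_{-i})\le(j+1)/b+\eta.
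\end{align*}
Hence $e_i(s_{-i})=\sup_t|\hat F_i-F_i|$ is at most $\eta+1/b$. As $b$ is arbitrary, this proves (a).

\textbf{Local lower bounds.} Write $B=B_1\times\dots\times B_k$ and $\pi_i(s_{-i})=P(s_i\in B_i\mid s_{-i})$. The expectation $\E_B\log\pi_i$ is finite, because $P(B)\,\E_B|\log\pi_i|\le\E[\pi_i|\log\pi_i|]\le1/e$. Also,
\begin{align}
H_B(s_i\mid s_{-i})=-\E_B\log p(s_i\mid s_{-i})+\E_B\log\pi_i. \label{eq:boxentropy}
\end{align}
The prior conditioned on $B$ has finite entropy. We apply Proposition~\ref{prop:upper} to it, with the same preferred values and with the budget $R_B=\E_B\sum_nh_n+\sqrt R$, which tends to infinity.

In a given context, $\hat F_i$ varies over $B_i$ by at most $\pi_i+2e_i$. Thus $J_i$ takes at most $b(\pi_i+2e_i)+2$ values there, and the penalty under the conditioned prior is at least $-\E_B\log(\pi_i+2e_i+2/b)$. By (a), this tends to $-\E_B\log(\pi_i+2/b)$, which in turn tends to $-\E_B\log\pi_i$ as $b\to\infty$. Combining Eqs.~(\ref{eq:upper}) and~(\ref{eq:upperone}) with Eq.~(\ref{eq:boxentropy}), we find that the terms in $\pi_i$ cancel, leaving
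\begin{align}
H_B(s\mid r)&\ge\sum_i\E_B\log\delta_i-\frac k2\log\frac{R_B}R-o(1), \label{eq:boxall}\\
H_B(s_i\mid s_{-i},r)&\ge\E_B\log\delta_i-\frac12\log\frac{kR_B}R-o(1). \label{eq:boxone}
\end{align}

\textbf{Gain and uncertainty.} Extend the given box to a finite partition of the cube into boxes. By efficiency and Theorem~\ref{thm:main},
\begin{align}
\sum_BP(B)H_B(s\mid r)\le H(s\mid r)=\sum_i\E\log\delta_i+o(1). \label{eq:average}
\end{align}
Put $x_B=R_B/R$. Eqs.~(\ref{eq:boxall}) and~(\ref{eq:average}) give $\sum_BP(B)\log x_B\ge-o(1)$, and the budget gives $\sum_BP(B)x_B\le1+o(1)$. Therefore
\begin{align*}
\sum_BP(B)\,(x_B-1-\log x_B)\le o(1).
\end{align*}
Each term is nonnegative, so every $x_B$ tends to $1$. This proves (b). Eq.~(\ref{eq:average}) now forces equality in Eq.~(\ref{eq:boxall}), up to $o(1)$, for every box of the partition. This proves (c).

The lower bound in (d) is Eq.~(\ref{eq:boxone}). For the upper bound, use $\sum_lH_B(s_l\mid s_{-l},r)\le H_B(s\mid r)$, together with (c) and the lower bounds for the $k-1$ attributes $l\ne i$.

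\textbf{Uniqueness of the prior.} Statement (a) does not depend on the units of the attributes. Suppose that a sequence is efficient for two positive priors $p$ and $p'$ on the same space. Along a subsequence, $\hat F_i$ converges in almost every context to the conditional distribution function of each prior. Their conditional densities therefore agree almost everywhere. For every $i$, the ratio $p/p'$ is then almost everywhere a function of $s_{-i}$ alone. Hence it is constant, and $p=p'$. This last step is the classical fact that positive full conditionals determine a joint distribution \cite{Brook}. \qed

\end{document}
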